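# The Price of Edge Deletion: Matching Exponents for Evaluating Explanations on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph explanations of graph neural networks (GNNs) are usually scored by deleting edges and observing the classifier. Zheng et al. (2024) asked that such a score rank explanations as conditional mutual information does, and that it be cheap to estimate. We determine how far any deletion-based score can meet both requirements on Erdős–Rényi graphs with $m$ expected edges and known edge probability $p\le 1/2$. We consider worst-case black-box binary classifiers, and explanations that record both edges and non-edges and satisfy the consistency condition of Zheng et al. If explanations may have $m^{1/3}$ expected edges, then ranking two whose information scores differ by nearly half a bit takes $\exp(\Theta(m^{1/3}))$ samples and queries. The lower bound covers adaptive queries and classifiers with zero error. A new fidelity measure attains the upper bound. We also find the order of the exponent for every sufficiently large explanation size and every limit on the number of deleted edges, outside a constant-factor window around $\sqrt m$. For $p=1/2$, the lower bound extends to message-passing networks of unrestricted size, with a polylogarithmic loss in the exponent.

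## 1 Introduction

A GNN prediction is commonly explained by a small subgraph of the input (Ying et al., 2019). Since the correct subgraph is seldom known, explanations are compared through fidelity measures. These delete edges inside or outside the explanation and record how the prediction changes (Pope et al., 2019; Yuan et al., 2022).

Zheng et al. (2024) gave this practice a precise target. They measure an explanation by the information about the prediction that it leaves out, and they call a fidelity measure *well-behaved* if it orders explanations in the same way. They observed that large deletions produce out-of-distribution (OOD) graphs, and proposed a robust fidelity that deletes a small random fraction of the edges. Their guarantee for it (their Proposition 3) concerns a one-parameter family of explainers, each returning either the true motif or nothing.

How far can such a guarantee be extended? One could tune the deletion rates, combine many rates nonlinearly, choose deletions adaptively, or pool observations across graphs. We allow all of these and determine the optimal cost on random graphs with independent edges.

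The cost has two sources. If only an $\alpha$ fraction of the $m$ edges may change, inferring the effect of replacing the whole background costs $\exp(\Theta(1/\alpha))$ queries. Correcting the distribution shift of these deletions by reweighting costs $\exp(O(\alpha^2m))$ samples. The two exponents balance at $\alpha=m^{-1/3}$, and we prove that for large enough explanations no method improves on this balance.

Our contributions, all in the model of Section 2, are as follows.

- We prove a lower bound for every adaptive evaluator that only deletes edges. It holds even for telling an almost sufficient explanation from an almost useless one (Theorem 1). It also limits robust fidelity at every choice of rates (Corollary 1).
- We give estimators that match it up to a constant factor in the exponent, except when the deletion limit is of order $\sqrt m$ (Propositions 3 and 4).
- For $p=1/2$, we prove a slightly weaker lower bound for message-passing classifiers of unrestricted size without vertex identifiers (Theorem 2).

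## 2 Preliminaries

**Random Graphs and Classifiers:** A graph is a subset of the set $\mathcal P$ of pairs from $[n]$. The input $G$ contains each pair independently with probability $p\in(0,1/2]$, and $m=p|\mathcal P|$. The value of $p$ may depend on $n$, so sparse graphs are included. A classifier is any map $f:2^{\mathcal P}\to[0,1]$, and its prediction $\widehat Y$ equals 1 with probability $f(G)$. Entropies are in bits, and $h$ is the binary entropy function.

**Explanations:** A *pattern* is a pair $\pi=(S,A)$ with $A\subseteq S\subseteq\mathcal P$. It *occurs* in a graph $g$ if $g\cap S=A$. The main example is an induced subgraph $g[U]$, for which $S$ is the set of pairs in $U$. An explanation function $\Psi$ assigns to each graph a pattern occurring in it. Its *size* is the expected number $\mathbb E|A|$ of edges in $\Psi(G)$. Throughout, we assume the consistency condition of Zheng et al. (2024):

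$$\text{Condition 1:}\qquad \Psi(g)\text{ occurs in }g'\ \Longrightarrow\ \Psi(g')=\Psi(g).$$

Patterns must record non-edges in this model. Otherwise the explanation of the empty graph would occur everywhere, and Condition 1 would make $\Psi$ constant. Remark 1 transfers the lower bound to explanations that list edges only.

**The Information-Theoretic Score:** Under Condition 1, the event $\Psi(G)=(S,A)$ is the event $G\cap S=A$, for each pattern in the range of $\Psi$. The score of Zheng et al. then equals

$$J(f,\Psi)=I(\widehat Y;G\mid\Psi(G))=\mathbb E\,h(\mu_{\Psi(G)})-\mathbb E\,h(f(G)),\qquad \mu_\pi=\mathbb E[f(G)\mid\Psi(G)=\pi].\tag{1}$$

It lies in $[0,1]$, and smaller values are better.

**Definition 1 (Deletion Evaluator).** Let $r\in\{1,2,\dots\}\cup\{\infty\}$. An *$r$-deletion evaluator with budget $Q$* is a randomized algorithm that knows $n$, $p$ and the explanation functions. It receives independent copies $G_1,\dots,G_Q$ of $G$. It then queries at most $Q$ values $f(g)$, where each $g$ is obtained from some $G_a$ by deleting at most $r$ edges. Queries may be adaptive, and computation is unrestricted.

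Deleting an $\alpha$ fraction of the edges corresponds to $r\approx\alpha m$. In our lower bounds, $f$ is $\{0,1\}$-valued and the true label is $Y=f(G)$. Thus the classifier has zero error, and reading a label costs one query.

**Definition 2 (Evaluation Tasks).** Fix $\epsilon\in(0,1/10]$ and $s$. An evaluator solves one of the following tasks if it is correct with probability at least $2/3$, for all classifiers and all explanation functions of size at most $s$.

1. *Estimation:* approximate $J(f,\Psi)$ to within $\epsilon$.
2. *Certification:* decide whether $J(f,\Psi)\le\epsilon$ or $J(f,\Psi)\ge1-\epsilon$, given that one of these holds.
3. *Ranking:* find the smaller of $J(f,\Psi_1)$ and $J(f,\Psi_2)$, given that they differ by at least $1/2-\epsilon$.

Ranking is a weak, finite-sample form of well-behavedness, since it asks for the correct order only when the two explanations are far apart.

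## 3 The Cost of Deletion-Based Fidelity

### 3.1 The Optimal Budget

**Theorem 1 (Query Complexity of Deletion Evaluators).** *For every $\epsilon\in(0,1/10]$ there are $c,C>0$ such that the following holds whenever $p\le1/2$ and $C\le s\le m$. For each of the three tasks, the least budget $Q^*$ of an $r$-deletion evaluator satisfies $cB\le\ln Q^*\le CB$, where*

$$B=\begin{cases}s\ln(1/p)&\text{if } r\le c\sqrt m,\\[2pt] \min\left\{s\ln(1/p),\ \dfrac mr+m^{1/3}\right\}&\text{if } r\ge C\sqrt m.\end{cases}$$

*The lower bound in the second line holds for every $r$. Both lower bounds hold for $\{0,1\}$-valued classifiers and explanations that are induced subgraphs on fixed vertex sets.*

The budget $\exp(O(s\ln(1/p)))$ is achievable without deleting anything, by waiting for explanations to repeat. So for large explanations there are three regimes.

- Up to $c\sqrt m$ deletions do not improve the order of the exponent.
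- Between $C\sqrt m$ and $m^{2/3}$ deletions, the exponent has order $m/r$, the reciprocal of the deletion rate.
- Beyond $m^{2/3}$ deletions, the exponent stays at order $m^{1/3}$.

The restriction to deletions causes this cost. If insertions are allowed, then $\mu_{(S,A)}$ can be estimated by averaging $f(A\cup(G'\setminus S))$ over other samples $G'$. A budget depending only on $\epsilon$ then suffices for (1).

**Corollary 1 (Margin of Robust Fidelity).** *Under the assumptions of Theorem 1, let $\alpha_1,\alpha_2\in[0,1]$ be arbitrary, possibly depending on $n,p,s$. Let $Fid=Fid_{\alpha_1,\alpha_2,\Delta}$ be the robust fidelity of Zheng et al. There are a zero-error classifier $f$ and explanation functions $\Psi_1,\Psi_2$ of size at most $s$ such that $J(f,\Psi_1)\le J(f,\Psi_2)-(1/2-\epsilon)$ and*

$$Fid(f,\Psi_1)\le Fid(f,\Psi_2)+C'\exp\!\big(-c'\min\{s\ln(1/p),\,m^{1/3}\}\big),$$

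*where $c',C'>0$ depend only on $\epsilon$.*

Indeed, $Fid$ is the mean of a $[-1,1]$-valued statistic computed from one sample, its label and two of its subgraphs. If the better explanation always won by more than $t$, empirical means would rank with budget $O(t^{-2})$. Theorem 1 with $r=\infty$ then bounds $t$. The same argument applies to every bounded statistic computed from a bounded number of samples and deletion queries.

### 3.2 Classifiers That Deletion Cannot Tell Apart

The hard classifiers are signs of Gaussian processes indexed by graphs. For a fixed explanation, one process is almost constant in the background graph. The other takes almost independent values on independent backgrounds. Nevertheless, their covariances nearly agree on nearby graphs.

**Proposition 1 (Locally Matching Kernels).** *Let $L\ge2$ and $d\ge1$ be integers, and let $M\ge L^2d^2$. There are functions $K_0,K_1:\{0,1,2,\dots\}\to[0,\infty)$ with the following properties.*

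*(a) For distinct finite sets $z_1,\dots,z_q$ and $b\in\{0,1\}$, we have $[K_b(|z_i\triangle z_j|)]_{i,j}\succeq L^{-1}I$.*

*(b) For all $u$, we have $K_0(u)/K_0(0)\ge1-8/L$ and $K_1(u)/K_1(0)\le e^{-Lu/M}+8/L$.*

*(c) For $u\le d$, we have $K_0(u)=K_1(u)$. For all $u$, we have $|K_0(u)-K_1(u)|\le(L^2du/M)^d$.*

For Gaussian processes, this pairwise agreement controls every adaptive experiment.

**Proposition 2 (Adaptive Indistinguishability).** *Let two centered Gaussian vectors on the same finite index set have covariances $\Sigma_0,\Sigma_1\succeq L^{-1}I$ whose entries differ by at most $\delta$. For any algorithm that adaptively reads at most $Q$ coordinates, the two output distributions have total variation distance at most $Q\sqrt{L\delta}$.*

To handle large deletions, we make both classifiers output 0 on graphs with atypically few edges. A query is then informative only if it deletes $O(m^{2/3})$ background edges or starts from an exponentially rare dense sample. The two propositions are proved in Appendices A.1 and A.2, and Theorem 1 in Appendix A.3.

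### 3.3 A Fidelity Measure with the Optimal Exponent

The matching measure treats the observed background as the union of all states of a short, stationary edge-resampling process. Every state is then a subgraph of the sample, and an importance weight restores the law of the process. A Chebyshev polynomial extrapolates from short times to complete resampling. Equations (6) and (7) in Appendix A.4 give the statistic.

**Proposition 3 (Extrapolated Fidelity).** *For every $\epsilon>0$ there is $C$ such that, for $m\ge1$ and $r\ge C\sqrt m$, a nonadaptive $r$-deletion evaluator with budget $\exp(C(m/r+m^{1/3}))$ estimates $J(f,\Psi)$ to within $\epsilon$ with probability at least $0.9$. This holds for every $f$ and every $\Psi$ satisfying Condition 1, of any size.*

**Proposition 4 (Estimation without Deletion).** *For every $\epsilon>0$ there is $C$ such that the same accuracy and confidence are attained with no deletions and budget $\exp(Cs\ln(1/p))$, whenever $\Psi$ satisfies Condition 1 and has size at most $s$, with $s\ge1$.*

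The proofs are in Appendices A.4 and A.5.

### 3.4 Message-Passing Classifiers

The classifiers in Theorem 1 may use vertex identities. We now give each vertex one of four fixed colors as its only feature. Call $f$ a *message-passing classifier* if it takes equal values on colored graphs that color refinement does not distinguish. A network with injective aggregation and readout separates all graphs that color refinement separates (Xu et al., 2019). For fixed $n$, every such $f$ is therefore computed by a sufficiently large message-passing GNN.

**Theorem 2 (Lower Bound without Vertex Identifiers).** *For every $\epsilon\in(0,1/10]$ there are $c,C>0$ such that the following holds for $p=1/2$ and $C\le s\le m$. For some fixed four-coloring, every $\infty$-deletion evaluator that solves any of the three tasks for all message-passing classifiers has budget*

$$Q\ge\exp\!\Big(c\min\big\{s,\ m^{1/3}/(\ln m)^{4/3}\big\}\Big).$$

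The proof is in Appendix A.6.

## 4 Related Work

**Evaluating GNN Explanations.** The score $J$, Condition 1 and the notion of well-behavedness come from Zheng et al. (2024). F-Fidelity (Zheng et al., 2025) adds fine-tuning, which uses the model's weights and lies outside our black-box model. Azzolin et al. (2026) exhibit degenerate explanations that several existing metrics miss, robust fidelity among them. They propose testing the graphs that lie between the explanation and the input, and the edge-deleting form of that test falls under Definition 1. The insertion-based estimator in Section 3.1 is a complement swap in their taxonomy. These works study particular metrics, whereas Theorem 1 covers all deletion evaluators.

**Lower Bounds for Auditing.** Dasgupta et al. (2022) and Bhattacharjee and von Luxburg (2024) show that auditing explanations from unperturbed samples is expensive when each explanation applies to little probability mass. Our term $s\ln(1/p)$ expresses the same obstruction. Theorem 1 determines how much of it deletion queries remove. Karakaya and Ercetin (2026) bound the number of masking queries needed to recover an explanation, which is a different task.

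**Local Queries and Polynomial Approximation.** Awasthi et al. (2013) introduced learning with queries near random examples. The closest technical work is that of Nadimpalli and Patel (2024). They show that, on the uniform $N$-dimensional cube, a full Hamming ball of radius $\Theta(\sqrt N)$ is necessary and sufficient for estimating a function's mean. Their lower bound for tolerant junta testing is nonadaptive and builds on the locally indistinguishable functions of Pallavoor et al. (2022). Our threshold at $\sqrt m$ is the counterpart of their radius. The idea of applying polynomials to noise operators also comes from their work and that of Chen et al. (2025). The quadratically spaced nodes in Proposition 1 come from dual polynomials for OR (Špalek, 2008; Bun and Thaler, 2015), and Kou et al. (2026) use such nodes for learning from erased examples. To our knowledge, the adaptive tradeoff $\exp(\Theta(m/r))$ and the $\exp(\Theta(m^{1/3}))$ bound for deletion queries are new.

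## 5 Conclusion

On random graphs with independent edges, edge deletion can recover the information-theoretic score of any explanation satisfying Condition 1. Its optimal worst-case cost is $\exp(\Theta(m^{1/3}))$, compared with a constant when insertions are allowed. A polynomial-cost guarantee for a deletion-based fidelity must therefore restrict the classifier or the explanations.

Our bounds are asymptotic, and the hard classifiers have no size bound, so the results do not conflict with good performance on small benchmarks. The upper bounds use independence and a known edge probability. Whether a computational version of the lower bound holds for polynomial-size GNNs remains open.

## A Proofs

### A.1 Proof of Proposition 1

Put $\theta_0=L/M$ and $\theta_j=L^2j^2/M$ for $1\le j\le d$. These are distinct numbers in $(0,1]$. Define

$$c_j=\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j},\qquad 0\le j\le d.$$

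Then $c_0\ge1$. For $j\ge1$,

$$|c_j|=\frac1{Lj^2-1}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{Lj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{Lj^2}.$$

Hence $\sum_{j\ge1}|c_j|\le7/L$. With the convention $0^0=1$, set

$$K_0(u)=1+\sum_{j:\,c_j<0}|c_j|(1-\theta_j)^u+\frac{\mathbf 1\{u=0\}}L,\qquad K_1(u)=\sum_{j:\,c_j>0}c_j(1-\theta_j)^u+\frac{\mathbf 1\{u=0\}}L.$$

*Proof of (a).* For $\theta\in[0,1]$, the matrix $[(1-\theta)^{|z_i\triangle z_j|}]$ is a principal submatrix of a Kronecker power of $\left(\begin{smallmatrix}1&1-\theta\\1-\theta&1\end{smallmatrix}\right)$. It is therefore positive semidefinite. The last term of each kernel adds $L^{-1}I$.

*Proof of (b).* We have $K_0(u)\ge1$ and $K_0(0)\le1+8/L$. Also $K_1(u)\le c_0e^{-Lu/M}+8/L$ and $K_1(0)\ge c_0\ge1$.

*Proof of (c).* Let $\Gamma_0,\dots,\Gamma_d$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\theta_j$. For $y\ge0$ we have $\mathbb E(1+y)^{-\Gamma_j}=\theta_j/(y+\theta_j)$. Partial fractions give

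$$\prod_{j=0}^d\frac{\theta_j}{y+\theta_j}=\sum_{j=0}^dc_j\frac{\theta_j}{y+\theta_j}.$$

Thus the law of $\sum_j\Gamma_j$ is the linear combination of the laws of the $\Gamma_j$ with coefficients $c_j$. Consequently,

$$K_0(u)-K_1(u)=1-\sum_jc_j(1-\theta_j)^u=P(\Gamma_0+\dots+\Gamma_d\le u).$$

This is zero for $u\le d$. There are $\binom ud$ tuples of $d$ positive integers with sum at most $u$. Dropping $\Gamma_0$ therefore bounds the probability by

$$\binom ud\prod_{j=1}^d\theta_j\le d!\left(\frac{L^2u}M\right)^d\le\left(\frac{L^2du}M\right)^d.\qquad\square$$

### A.2 Proof of Proposition 2

By conditioning on its random choices, we may assume that the algorithm is deterministic. We may also assume that it reads exactly $q\le Q$ distinct coordinates. A sequence of answers $x\in\mathbb R^q$ determines the ordered tuple $t(x)$ of coordinates read. Let $\Sigma_b(x)$ be the corresponding submatrix of $\Sigma_b$, and let $P_b$ be the law of the answers under $\Sigma_b$.

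The sets $\{x:t(x)=t\}$ partition $\mathbb R^q$. The algorithm reads $t$ exactly when the subvector indexed by $t$ lies in the corresponding set. Hence the density of $P_b$ at $x$ is the $\mathcal N(0,\Sigma_b(x))$ density at $x$.

The $i$-th index depends only on $x_1,\dots,x_{i-1}$. Factoring this density into successive conditional densities gives

$$x^\top\Sigma_0(x)^{-1}x=\sum_{i=1}^q\frac{(x_i-a_i)^2}{v_i},$$

where $a_i$ and $v_i$ are the conditional mean and variance of $x_i$ under $P_0$, given the earlier answers. This expression has mean $q$ under $P_0$.

The operator norm of $\Sigma_0(x)-\Sigma_1(x)$ is at most $q\delta$. With $\kappa=qL\delta$, it follows that $\Sigma_b(x)\preceq(1+\kappa)\Sigma_{1-b}(x)$ for both $b$. In particular,

$$\Sigma_1(x)^{-1}\preceq(1+\kappa)\Sigma_0(x)^{-1},\qquad\det\Sigma_1(x)\le(1+\kappa)^q\det\Sigma_0(x).$$

The Kullback–Leibler divergence, in nats, therefore satisfies

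$$D(P_0\|P_1)=\frac12\mathbb E_{P_0}\!\left[x^\top\big(\Sigma_1(x)^{-1}-\Sigma_0(x)^{-1}\big)x+\ln\frac{\det\Sigma_1(x)}{\det\Sigma_0(x)}\right]\le q\kappa\le Q^2L\delta.$$

Pinsker's inequality completes the proof. $\square$

### A.3 Proof of Theorem 1

An estimate within $\epsilon$ solves certification, and two such estimates solve ranking. The upper bounds thus follow from Propositions 3 and 4. It remains to prove the lower bounds for certification and ranking. We choose $L$ large in terms of $\epsilon$, and then $C$ large in terms of $L$ and $\epsilon$.

**Step 1: Parameters.** Replacing $s$ by $\min\{s,m/100\}$ affects only the constants, so assume $s\le m/100$. Let $k$ be the largest integer with $p\binom{2k}2\le s$, and put $s_0=p\binom k2$. Since $k\ge3$, we have $\binom{2k+2}2\le10\binom k2$, so $s_0\ge s/10$. Also $2k-1\le n/10$.

Choose disjoint vertex sets $U_0,U_1,U_2$ of size $k$, and let $V$ consist of the other vertices. Then $m_0=p\binom{|V|}2\ge m/2$. Put

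$$w=m^{2/3},\qquad\rho=\min\{r,\lfloor2w\rfloor\}.$$

Take the kernels of Proposition 1 with $M=m$ and

$$d=\begin{cases}\lfloor\sqrt m/L\rfloor&\text{if }2\rho\le\sqrt m/L,\\ \lfloor m/(2eL^2\rho)\rfloor&\text{otherwise.}\end{cases}$$

In both cases $1\le d\le\sqrt m/L$. Let $\delta=\max_{u\le2\rho}|K_0(u)-K_1(u)|$. By Proposition 1(c),

$$\delta=0\ \text{ in the first case},\qquad\delta\le e^{-d}\le e^{-m/(4eL^2\rho)}\ \text{ in the second}.\tag{2}$$

**Step 2: Two random functions.** Let $A$ range over graphs on $[k]$ and $Z$ over graphs on $V$. Call $(A,Z)$ *active* if $|A|\ge3s_0/4$ and $|Z|\ge m_0-w$. Let $X_0,X_1$ be independent centered Gaussian processes with

$$\mathbb E\,X_b(A,Z)X_b(A',Z')=\mathbf 1\{A=A'\}\,K_b(|Z\triangle Z'|).$$

They exist by Proposition 1(a). Define $\phi_b(A,Z)=1$ if $(A,Z)$ is active and $X_b(A,Z)>0$, and $\phi_b(A,Z)=0$ otherwise.

Now let $A,A',Z,Z'$ be independent random graphs with edge probability $p$. Chernoff bounds and a direct calculation give

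$$P((A,Z)\text{ inactive})\le e^{-s_0/32}+e^{-w^2/(2m)},\qquad P(|Z\triangle Z'|<m/4)\le e^{-m/16},\qquad P(A=A')\le e^{-s_0}.$$

Two centered, jointly Gaussian variables with correlation $t$ have different signs with probability $\arccos(t)/\pi$. Fix $\eta>0$. By Proposition 1(b), for large enough $L$ and $C$,

$$\begin{aligned}P(\phi_0(A,Z)\ne\phi_0(A,Z'))&\le\eta,\\ P(\phi_1(A,Z)\ne\phi_1(A,Z'))&\ge1/2-\eta,\\ P(\phi_0(A,Z)\ne\phi_0(A',Z'))&\ge1/2-\eta.\end{aligned}\tag{3}$$

These probabilities include the randomness of the processes.

For a fixed realization of $\phi_b$, write $H(\phi_b\mid A)$ and $H(\phi_b)$ for the conditional and unconditional entropies of $\phi_b(A,Z)$. Each probability in (3) equals $\mathbb E[2\mu(1-\mu)]$ for the corresponding conditional mean $\mu$. The standard bounds $4\mu(1-\mu)\le h(\mu)\le2\sqrt{\mu(1-\mu)}$ and Jensen's inequality give

$$\mathbb EH(\phi_0\mid A)\le\sqrt{2\eta},\qquad\mathbb EH(\phi_1\mid A)\ge1-2\eta,\qquad\mathbb EH(\phi_0)\ge1-2\eta.$$

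Take $\eta$ small in terms of $\epsilon$. By Markov's inequality, with probability at least $0.97$,

$$H(\phi_0\mid A)\le\epsilon/4,\qquad H(\phi_1\mid A)\ge1-\epsilon/4,\qquad H(\phi_0)\ge1-\epsilon/4.\tag{4}$$

**Step 3: The hard instances.** Identify each $U_i$ with $[k]$. For each task we define two hypotheses $b\in\{0,1\}$. The explanations below are induced subgraphs on fixed vertex sets, so they satisfy Condition 1. Their size is at most $s$.

For certification, let $f(g)=\phi_b(g[U_1],g[V])$ and $\Psi(g)=g[U_1]$. Then $J(f,\Psi)=H(\phi_b\mid A)$. When (4) holds, the correct answer determines $b$.

For ranking, let $\Psi_i(g)=g[U_0\cup U_i]$ for $i=1,2$, and let

$$f(g)=\begin{cases}\phi_b(g[U_1],g[V])&\text{if }|g[U_0]|\text{ is even},\\ \phi_{1-b}(g[U_2],g[V])&\text{otherwise.}\end{cases}$$

The even case has probability $\lambda=\frac12\big(1+(1-2p)^{\binom k2}\big)\in[\frac12,\frac12+\frac\epsilon4]$. By independence of the edges,

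$$J(f,\Psi_1)=\lambda H(\phi_b\mid A)+(1-\lambda)H(\phi_{1-b}),\qquad J(f,\Psi_2)=\lambda H(\phi_b)+(1-\lambda)H(\phi_{1-b}\mid A).$$

When (4) holds, $J(f,\Psi_{1+b})\le1/2+\epsilon/2$ and $J(f,\Psi_{2-b})\ge1-\epsilon/4$. The gap is at least $1/2-3\epsilon/4$, and again the correct answer determines $b$.

In either task, a successful evaluator identifies $b$ with probability at least $0.97\cdot\frac23$ under each hypothesis. Its two output distributions must therefore have total variation distance greater than $1/4$.

**Step 4: What the evaluator can reach.** For $a\ne a'$ and $i\in\{1,2\}$, the count $|G_a[U_i]\cap G_{a'}[U_i]|$ is binomial with mean $ps_0$. By the Chernoff bound, it is at least $3s_0/4$ with probability at most

$$\exp\!\Big(s_0\Big[\tfrac34-p+\tfrac34\ln\tfrac{4p}3\Big]\Big)\le p^{s_0/20}.$$

The last inequality holds because $\frac34-p+\frac34\ln\frac{4p}3-\frac1{20}\ln p$ is increasing on $(0,\frac12]$ and negative at $\frac12$. Also, $P(|G_a[V]|>m_0+w)\le e^{-w^2/(3m)}$.

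Call the sample *good* if all these intersections have fewer than $3s_0/4$ edges and, in the case $r>2w$, every $G_a[V]$ has at most $m_0+w$ edges. The sample is independent of the processes. Fix a good sample.

Let $\mathcal T$ be the set of triples $(i,g[U_i],g[V])$ such that $i\in\{1,2\}$, $g$ is a permitted query, and $(g[U_i],g[V])$ is active. Attach to $(1,A,Z)$ the value $X_b(A,Z)$, and to $(2,A,Z)$ the value $X_{1-b}(A,Z)$. Every query can be answered by reading at most one coordinate of this Gaussian vector, by a rule that does not depend on $b$.

Coordinates that differ in $i$ or in $A$ are uncorrelated under both hypotheses. Consider two coordinates $(i,A,Z)$ and $(i,A,Z')$. Since $|A|\ge3s_0/4$, only one sample $G_a$ has $A\subseteq G_a[U_i]$. Both $Z$ and $Z'$ are therefore subgraphs of $G_a[V]$, each missing at most $r$ edges. If $r>2w$, activity and goodness show that each misses at most $2w$ edges. In all cases $|Z\triangle Z'|\le2\rho$.

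The two covariance matrices thus differ entrywise by at most $\delta$, and both dominate $L^{-1}I$. Applying Proposition 2 and adding the probability of a bad sample, we obtain

$$\frac14<Q\sqrt{L\delta}+Q^2p^{s_0/20}+\mathbf 1\{r>2w\}\,Qe^{-w^2/(3m)}.\tag{5}$$

**Step 5: Conclusion.** If $r\le\sqrt m/(2L)$, only the middle term of (5) is nonzero. Hence $\ln Q\ge cs\ln(1/p)$.

For general $r$, one of the three terms exceeds $1/12$. We have $m/\rho\ge(m/r+m^{1/3})/3$. When the third term is present, we also have $w^2/m=m^{1/3}\ge(m/r+m^{1/3})/2$. Together with (2), this gives

$$\ln Q\ge c\min\{s\ln(1/p),\ m/r+m^{1/3}\},$$

where additive constants are absorbed by taking $C$ large. $\square$

**Remark 1 (Explanations That List Edges Only).** Let $p=1/2$. Give each pair $e$ inside $U_0\cup U_1\cup U_2$ a companion pair on new vertices, present exactly when $e$ is absent. Let each explanation list the companion edge in place of each non-edge, and let $f$ ignore the companions. The explanations double in size, keep their scores, and satisfy Condition 1 on the support under ordinary edge containment. An evaluator for this instance can be simulated on the original one. So the lower bounds also hold for edge-only explanations under this modified distribution.

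### A.4 Proof of Proposition 3

The term $\mathbb Eh(f(G))$ in (1) is estimated by a sample mean. By the Weierstrass theorem, $h$ is uniformly within $\epsilon/4$ of a polynomial depending only on $\epsilon$. It therefore suffices to estimate $\mathbb E\mu_{\Psi(G)}^\nu$, for a fixed integer $\nu\ge1$, with any fixed accuracy and confidence. Fix $\eta\in(0,1)$. Implicit constants below may depend on $\nu$, $\eta$ and the confidence.

**Step 1: The extrapolation polynomial.** Set

$$\tau=\min\Big\{m^{-1/3},\frac r{12\nu m}\Big\},\qquad D=\Big\lceil\frac1{\eta\tau}\Big\rceil=O\Big(\frac mr+m^{1/3}\Big),\qquad x_0=e^{-\tau/D}.$$

With $T_D$ the Chebyshev polynomial of degree $D$, define

$$q(x)=\frac{T_D(2x/x_0-1)}{T_D(2/x_0-1)}=\sum_{j=0}^Da_jx^j.$$

Since $T_D(1+y)\ge1+D^2y$ for $y\ge0$, the denominator is at least $1+2D\tau\ge1/\eta$. Thus $q(1)=1$ and $|q|\le\eta$ on $[0,x_0]$. All roots of $q$ are positive, so its coefficients alternate in sign. Using $T_D(y)\le(2y)^D$ for $y\ge1$, we get

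$$\sum_j|a_j|=|q(-1)|\le T_D(1+2e)\le13^D.$$

**Step 2: A statistic of the resampling process.** Fix a pattern $\pi=(S,A)$ in the range of $\Psi$. Let $\mathcal F=\mathcal P\setminus S$, and put $f_\pi(z)=f(A\cup z)$ for $z\subseteq\mathcal F$. Let $(W_t)_{t\ge0}$ be the stationary process on subsets of $\mathcal F$ in which each pair is independently resampled from Bernoulli$(p)$ at rate 1.

Its transition operator $N_t$ is self-adjoint on $L^2$ of the product measure. It fixes constants, and its eigenvalues on their orthogonal complement are $e^{-ti}$ with integers $i\ge1$. Let $\Pi$ be the projection onto constants. The operator $R=\sum_ja_jN_{j\tau/D}=q(N_{\tau/D})$ then satisfies $\|R\|\le1$ and $\|R-\Pi\|\le\eta$. Define

$$\Xi=\sum_{j_1,\dots,j_{\nu-1}=0}^Da_{j_1}\cdots a_{j_{\nu-1}}\prod_{i=0}^{\nu-1}f_\pi\big(W_{(j_1+\dots+j_i)\tau/D}\big).\tag{6}$$

This uses at most $\nu D$ values of $f$, and $|\Xi|\le13^{\nu D}$.

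Let $\Phi$ denote multiplication by $f_\pi$, so $\|\Phi\|\le1$. By the Markov property, $\mathbb E\Xi=\langle1,\Phi(R\Phi)^{\nu-1}1\rangle$. Replacing every $R$ by $\Pi$ gives $\mu_\pi^\nu$. Making these replacements one at a time shows that $|\mathbb E\Xi-\mu_\pi^\nu|\le\nu\eta$.

**Step 3: Simulating the process by deletion.** Let $\overline W=\bigcup_{t\le\nu\tau}W_t$. Each pair lies in $\overline W$ independently with probability $p'=1-(1-p)e^{-p\nu\tau}$, and $0\le p'-p\le p(1-p)\nu\tau$. The likelihood ratio of $\overline W$ with respect to a Bernoulli$(p)$ subset $Z$ of $\mathcal F$ is

$$\omega(z)=\Big(\frac{p'}p\Big)^{|z|}\Big(\frac{1-p'}{1-p}\Big)^{|\mathcal F|-|z|}.$$

Its second moment satisfies

$$\mathbb E\,\omega(Z)^2=\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^{|\mathcal F|}\le e^{\nu^2\tau^2m}\le e^{\nu^2m^{1/3}}.$$

Let $\mathcal B$ be the event that more than $r$ pairs change state during $[0,\nu\tau]$. Given a sample $G$, the evaluator sets $\pi=\Psi(G)=(S,A)$ and $Z=G\setminus S$. It draws the process conditionally on $\overline W=Z$ and computes

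$$\omega(Z)\,\Xi\,\mathbf 1_{\mathcal B^c}.\tag{7}$$

On $\mathcal B$ it makes no queries. Otherwise each query $A\cup W_t$ is a subgraph of $G$. Its deleted edges form the set $\overline W\setminus W_t$, and each of these pairs changed state. So at most $r$ edges are deleted.

**Step 4: Bias and variance.** By Condition 1, given $\pi$, the set $Z$ is a Bernoulli$(p)$ subset of $\mathcal F$. The conditional mean of (7) therefore equals $\mathbb E[\Xi\mathbf 1_{\mathcal B^c}]$ for the unconditioned process.

In that process, the number of pairs that change state is binomial with mean at most $2\nu\tau m\le r/6$. The Chernoff bound gives $P(\mathcal B)\le2^{-r}$. Hence the bias of (7) as an estimator of $\mathbb E\mu^\nu_{\Psi(G)}$ is at most $\nu\eta+13^{\nu D}2^{-r}$. For $r\ge\sqrt m$ we have $D=O(\sqrt m)$. The bias is therefore at most $(\nu+1)\eta$ once $r\ge C\sqrt m$ with $C$ large.

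The second moment of (7) is at most

$$13^{2\nu D}e^{\nu^2m^{1/3}}=\exp\big(O(m/r+m^{1/3})\big).$$

By Chebyshev's inequality, the average over $\exp(O(m/r+m^{1/3}))$ samples has error at most $(\nu+2)\eta$ with the required confidence. Taking $\eta$ small completes the proof. $\square$

### A.5 Proof of Proposition 4

By Condition 1, exactly one pattern in the range of $\Psi$ occurs in each graph. Summing over this range gives

$$\sum_{(S,A)}x^{|A|}(1-x)^{|S\setminus A|}=1\qquad\text{for all }x\in(0,1).$$

Differentiating at $x=p$ yields $\mathbb E|A|/p=\mathbb E|S\setminus A|/(1-p)$. Hence

$$H(\Psi(G))=\frac{h(p)}p\,\mathbb E|A|\le s\log_2(e/p).$$

Fix $\eta\in(0,1/2)$ and let $K=(e/p)^{s/\eta}$. Call a pattern *heavy* if its probability is at least $1/K$. There are at most $K$ heavy patterns. By Markov's inequality applied to the negative logarithm of the pattern's probability, the others have total probability at most $\eta$.

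Take $O(K\eta^{-2}\ln K)$ samples. By Chernoff and Hoeffding bounds, with probability at least $0.95$, every heavy pattern has an empirical mean $\widehat\mu_\pi$ within $\eta$ of $\mu_\pi$. The pattern probabilities are known, and

$$\Big|\sum_{\pi\text{ heavy}}P(\Psi(G)=\pi)\,h(\widehat\mu_\pi)-\mathbb Eh(\mu_{\Psi(G)})\Big|\le h(\eta)+\eta.$$

Choose $\eta$ with $h(\eta)+\eta\le\epsilon/2$, and estimate the second term of (1) by a sample mean. Since $p\le1/2$, we have $\ln K=O_\epsilon(s\ln(1/p))$. $\square$

### A.6 Proof of Theorem 2

We modify Appendix A.3, using $U_0,U_1,U_2,V$ as the color classes. Here $o(1)$ denotes a quantity that tends to zero as $C\to\infty$.

**Step 1: An invariant distance.** Let $\ell=\lceil3\log_2n\rceil$ and $M=\binom{|V|}\ell$. For an isomorphism type $\sigma$ of $\ell$-vertex graphs, let $n_\sigma(Z)$ count the $\ell$-subsets of $V$ that induce $\sigma$ in $Z$. Define

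$$\Lambda(Z)=\{(\sigma,j):1\le j\le n_\sigma(Z)\}.$$

This set has $M$ elements and is invariant under relabeling. It has two further properties.

First, deleting one edge changes the type of at most $\binom{|V|-2}{\ell-2}$ subsets. Since $\binom{|V|}2\ge m$, it changes $\Lambda(Z)$ in at most $2M\binom\ell2/\binom{|V|}2\le M\ell^2/m$ elements.

Second, a fixed type occurs in a random $Z'$ with probability at most $n^\ell2^{-\binom\ell2}=o(1)$. For independent $Z,Z'$ this gives $\mathbb E|\Lambda(Z)\cap\Lambda(Z')|=o(M)$. Hence $|\Lambda(Z)\triangle\Lambda(Z')|\ge M$ with probability $1-o(1)$.

**Step 2: Invariant hard instances.** Put

$$w=(m/\ell)^{2/3},\qquad\beta=w^2/m=m^{1/3}\ell^{-4/3},\qquad d=\lfloor\beta/(4eL^2)\rfloor.$$

Then $d\ge1$ and $L^2d^2\le m\le M$, so Proposition 1 applies. Index $X_b$ by the isomorphism type of $A$ and the set $\Lambda(Z)$, with covariance

$$\mathbf 1\{A\cong A'\}\,K_b(|\Lambda(Z)\triangle\Lambda(Z')|).$$

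Define activity, $\phi_b$ and $f$ as before, with the new $w$. The classifier $f$ is now invariant under color-preserving permutations. We have $P(A\cong A')\le k!\,2^{-\binom k2}=o(1)$. With the second property of $\Lambda$, this gives (3), and hence (4) and the scores in Step 3 of Appendix A.3.

In the definition of a good sample, now require the intersection bound after every permutation of one of the two graphs on $U_i$. Since $s_0=\frac12\binom k2$, this requirement fails with probability at most $Q^2k!\,2^{-s_0/20}\le Q^22^{-s_0/40}$.

On a good sample, two active queries with isomorphic restrictions to $U_i$ come from the same $G_a$. Each deletes at most $2w$ edges of $G_a[V]$. By the first property of $\Lambda$, their backgrounds satisfy

$$|\Lambda(Z)\triangle\Lambda(Z')|\le4wM\ell^2/m=4M/\beta.$$

By Proposition 1(c), the covariances under the two hypotheses differ by at most $e^{-d}$. In place of (5), the evaluator's two output distributions are therefore within total variation distance

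$$Q\sqrt L\,e^{-d/2}+Q^22^{-s_0/40}+Qe^{-\beta/3}.\tag{8}$$

**Step 3: From invariance to message passing.** Call a graph *discrete* if color refinement gives all its vertices different colors. Reset $f$ to 0 on graphs that are not discrete. If color refinement does not distinguish two graphs, then either both are non-discrete or they are isomorphic as colored graphs. The new $f$ is therefore a message-passing classifier.

A uniformly random graph is discrete with probability $1-o(1)$ (Babai et al., 1980), and an initial coloring only refines the final partition. Changing a binary prediction on an event of probability $t$ changes its conditional entropy by at most $h(t)$. Each score thus moves by $o(1)$, which is within the slack of at least $\epsilon/4$ left in both tasks.

A query to the new classifier can be simulated by one query to the old one, so (8) still applies. For a successful evaluator, (8) must exceed $1/4$. This gives $\ln Q\ge c\min\{s,\beta\}$, as claimed. $\square$
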